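\documentclass{amsart}

\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\begin{document}

\title[The critical exponent in the discrepancy principle]{The critical exponent in the discrepancy principle for an iterative scheme with locally $\sigma$-inverse monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The iteration $u_{n+1}=u_n-\gamma_n[F(u_n)+a_nu_n-f_\delta]$ for a solvable equation with a locally $\sigma$-inverse monotone operator is stopped when the residual falls to $C\delta^\zeta$, where $\delta$ is the noise level and $0<\zeta\le1$. Let $(a_n)$ be any nonincreasing, nonsummable null sequence, and let the steps $\gamma_n$ stay away from zero and from the stability limit. We find an explicit exponent $\zeta_*\in[1/2,1]$, depending only on $(a_n)$ and $(\gamma_n)$, such that the method converges for all these equations if $\zeta<\zeta_*$, and fails for a linear one if $\zeta>\zeta_*$ or $\zeta=1$. On the subclass of angle-bounded operators, which includes the potential ones, it converges for all $\zeta<1$, and it converges under Morozov's rule ($\zeta=1$, $C>1$) if and only if $na_n\to0$. The limit is the minimal-norm solution unless the noise-free iteration lands exactly on another solution.
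\end{abstract}

\maketitle

\section{Introduction}

We consider the equation
\begin{equation}\label{eq}
F(u)=f
\end{equation}
in a real Hilbert space $H$. A complex space is treated as a real one. The operator $F:H\to H$ is locally $\sigma$-inverse monotone: to each closed ball $B(0,R)$ there corresponds a number $\sigma_R>0$ with
\begin{equation}\label{coco}
\langle F(u)-F(v),u-v\rangle\ge\sigma_R\|F(u)-F(v)\|^2,\qquad u,v\in B(0,R).
\end{equation}
The solution set $\mathcal N$ of \eqref{eq} is assumed nonempty. It is closed and convex, and $y$ denotes its element of minimal norm. Only data $f_\delta$ with $\|f_\delta-f\|\le\delta$ are available. We study the scheme
\begin{equation}\label{scheme}
u_{n+1}=u_n-\gamma_n\big[F(u_n)+a_nu_n-f_\delta\big],
\end{equation}
stopped by the discrepancy principle with a threshold $\tau(\delta)$:
\begin{equation}\label{rule}
n_\delta:=\min\{n\ge0:\ \|F(u_n)-f_\delta\|\le\tau(\delta)\}.
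\end{equation}

Hoang \cite{H} analyzed this method for $\tau(\delta)=C\delta^\zeta$ and $a_n=a(nh)$, where
\begin{equation}\label{hoang}
a(t)\searrow0,\qquad |\dot a(t)|/a^2(t)\searrow0 .
\end{equation}
He proved that $n_\delta$ exists if the steps are adapted to a sufficiently large ball, whose radius in the proof depends on $\delta$. For $\zeta<1$ he showed that $u_{n_\delta}\to y$ if $n_\delta\to\infty$, and that bounded stopping indices lead to some solution. He left open the optimal choice of $\zeta$, pointing out that thresholds close to $\delta$ are the natural ones.

Rules of the same kind are used for other methods in \cite{H2,HR}. For Lavrentiev's method, Hofmann, Kaltenbacher and Resmerita \cite{HKR} prove norm convergence for $\zeta<1$ and note that only weak convergence is available for $\zeta=1$. George and Nair \cite{GN} treat a derivative-free iteration with an a priori or a balancing choice of the parameter. Morozov's threshold $C\delta$ is classical for Richardson's iteration, that is, $a_n=0$ and $F$ linear, under a sectoriality condition; see \cite{PH}. With exact data, \eqref{scheme} is a form of Halpern's iteration \cite{Ha,W}. Its residual is $O(1/n)$ for suitable $a_n$ of order $1/n$ \cite{SS,L,Di}; see \cite{BN,Ch} for recent work on its relation to Tikhonov regularization. We know of no earlier result that determines the admissible exponents for general $(a_n)$, or that gives norm convergence of \eqref{scheme}--\eqref{rule} with $\zeta=1$ and decreasing $a_n$ for a class of nonlinear ill-posed equations.

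Throughout the paper $u_0$, $(a_n)$ and $(\gamma_n)$ are independent of $\delta$, and we assume only that
\begin{gather}
a_0\ge a_1\ge\dots>0,\qquad a_n\to0,\qquad \sum_n a_n=\infty,\label{A1}\\
0<h\le\gamma_n\le\frac{2q}{\sigma^{-1}+2a_n},\qquad q\le1,\label{A2}
\end{gather}
where $\sigma=\sigma_R$ for the noise-independent radius $R:=\|u_0\|+2\|y\|+1$. The value $q=1$ gives the stability limit of \cite{H}. With the convention $a_{-1}=\infty$, put
\begin{gather}
P_{k,n}:=\prod_{j=k}^{n-1}(1-\gamma_ja_j),\qquad S_n:=\sum_{j=0}^{n-1}\gamma_jP_{j+1,n},\label{PS}\\
d_n:=\max_{0\le k\le n}P_{k,n}\min\Big\{a_{k-1},\frac1{\sqrt{n-k+1}}\Big\},\qquad
\zeta_*:=\liminf_{n\to\infty}\frac{\ln(1/d_n)}{\ln S_n}.\label{zeta}
\end{gather}
The number $S_n$ measures the amplification of noise. For $q<1$ we show that $d_n$ is the worst-case residual, up to logarithmic factors.

Our main results are Theorems \ref{thm1}, \ref{thm2}, \ref{thm3} and \ref{thm4}. In this summary, convergence means norm convergence to $y$, provided that no noise-free iterate is another solution; see Definition~\ref{def} and Remark~\ref{delay}.
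\begin{enumerate}
\item Let $q<1$. For $\zeta<\zeta_*$ the method converges for every locally $\sigma$-inverse monotone operator. For $\zeta_*<\zeta\le1$ its output can be unbounded for one fixed linear equation (Theorem~\ref{thm1}). For instance, $\gamma_n=\gamma$ and $\gamma a_n\sim c/n$ give $\zeta_*=\min\{1,(1+c)/2\}$.
\item Every threshold with $\tau(\delta)\to0$ and $\tau(\delta)/\delta\to\infty$ gives convergence under a condition weaker than \eqref{hoang}. The same holds for all sequences \eqref{A1} if $q<1$ and $F$ is also angle-bounded, for example the gradient of a convex functional (Theorem~\ref{thm2}).
\item If $q<1$, $F$ is angle-bounded and $na_n\to0$, then Morozov's threshold $C\delta$ gives convergence for every $C>1$, and $n_\delta=o(1/\delta)$ (Theorem~\ref{thm3}). This covers the integral equation solved numerically in \cite{H}.
\item The condition $na_n\to0$ is necessary for this, and angle-boundedness is necessary among injective normal linear operators. In particular, no sequence \eqref{A1} allows $\zeta=1$ on the whole class \eqref{coco} (Theorem~\ref{thm4}).
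\end{enumerate}
Condition \eqref{hoang} forces $na_n\to\infty$, so Morozov's rule works in the regime opposite to that of \cite{H}. If the optimal exponent is understood as the largest one that guarantees convergence, these results answer the question of \cite{H} for $q<1$, except at the value $\zeta=\zeta_*$ when $\zeta_*<1$. We do not decide that case, and we prove no rates for $\|u_{n_\delta}-y\|$.

Several ideas are borrowed. The contraction estimate and the recursion for the regularized residual in Lemma~\ref{basic} refine those of \cite{H}. Sums of Bernoulli variables and the shift operator, which underlie Lemma~\ref{lower}, are familiar from the Krasnosel'ski\u\i--Mann iteration \cite{BB,CSV}. That a residual $o(1/n)$ makes Morozov's rule work is known from the linear theory. For nonlinear angle-bounded operators see \cite{BrB,BH}. Lemma~\ref{smooth} is modelled on the regularizing effect of gradient flows \cite{Br}, and we claim no novelty for its continuous, unperturbed analogue.

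\section{Auxiliary results}

Conditions \eqref{A1} and \eqref{A2} are always in force. Put $R_0:=R-1$ and
\[
\alpha_n:=\gamma_na_n,\qquad t_n:=\sum_{j<n}\gamma_j,\qquad r_n:=F(u_n)-f_\delta,\qquad g_n:=r_n+a_nu_n .
\]
By \eqref{A2}, $\alpha_n+\gamma_n/(2\sigma)\le1$. Hence $\alpha_n<1$ and $hn\le t_n\le2\sigma n$. We write $x_n$ for the iterates \eqref{scheme} with $f$ in place of $f_\delta$ and $x_0=u_0$. The letter $K$ denotes positive constants that do not depend on the indices, on $\delta$ or on $f_\delta$.

\begin{lemma}\label{seq}
The following statements hold.
\begin{enumerate}
\item[(i)] $a_nS_n\le a_nS_{n+1}\le1$, $\ 0\le S_{n+1}-S_n\le\gamma_n$, and $S_n\to\infty$.
\item[(ii)] $na_n\to0$ if and only if $a_nS_n\to0$, and in that case $S_n/t_n\to1$.
\item[(iii)] The sequence $(d_n)$ is nonincreasing, $d_0=1$, and $K^{-1}S_n^{-1}\le d_n\le KS_n^{-1/2}$ for $n\ge1$. Consequently $1/2\le\zeta_*\le1$.
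\end{enumerate}
\end{lemma}

\begin{proof}
We have $S_0=0$ and $S_{n+1}=(1-\alpha_n)S_n+\gamma_n$. Therefore
\begin{equation}\label{Sid}
S_{n+1}-S_n=\gamma_n(1-a_nS_n),\qquad 1-a_nS_{n+1}=(1-\alpha_n)(1-a_nS_n).
\end{equation}
The inequalities in (i) follow by induction, since $a_{n+1}\le a_n$. If $a_nS_n\to0$, the first identity gives $S_n/t_n\to1$, and so $na_n\to0$. In particular $(S_n)$ cannot be bounded. The converse in (ii) follows from $S_n\le t_n$.

When $n$ is replaced by $n+1$, none of the terms $k\le n$ in the definition of $d_n$ increases. The new term is $\min\{a_n,1\}\le\min\{a_{n-1},1\}\le d_n$. Thus $d_{n+1}\le d_n$. If $k$ realizes the maximum, then
\[
S_n\le S_k+2\sigma(n-k)\le a_{k-1}^{-1}+2\sigma(n-k)\le(1+2\sigma)d_n^{-2}.
\]
Finally, let $k\le n$ be the least index with $\sum_{j=k}^{n-1}\alpha_j\le1/2$. Then $P_{j,n}\ge1/2$ for $k\le j\le n$, so $S_n\ge h(n-k+1)/4$. If $k\ge1$, minimality gives $2\sigma a_{k-1}(n-k+1)>1/2$. In either case $d_n\ge K^{-1}(n-k+1)^{-1}$, and the lower bound in (iii) follows.
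\end{proof}

Let $T_ju:=u-\gamma_j[F(u)+a_ju-f_\delta]$ and $\kappa:=2h\sigma(1-q)$. Condition \eqref{A2} gives $\gamma_j[2\sigma(1-\alpha_j)-\gamma_j]\ge\kappa$. Expanding the square, we obtain
\begin{equation}\label{contr}
\|T_ju-T_jv\|^2+\kappa\|F(u)-F(v)\|^2\le(1-\alpha_j)^2\|u-v\|^2
\end{equation}
on every ball where \eqref{coco} holds with the constant $\sigma$. Define
\[
\Omega_n:=P_{0,n}\|F(u_0)+a_0u_0-f\|+R_0\sum_{j=0}^{n-1}P_{j+1,n}(a_j-a_{j+1})+R_0a_n .
\]
Since $P_{k,n}\to0$ for each fixed $k$, dominated convergence gives $\Omega_n\to0$.

\begin{lemma}\label{basic}
Suppose that \eqref{coco} holds with the constant $\sigma$ on $B(0,R_0+\delta S_n)$, as is the case when $\delta S_n\le1$. Then, for $j\le n$,
\begin{equation}\label{bound}
\|u_j-y\|\le\|u_0\|+\|y\|+\delta S_j,\qquad \|u_j-x_j\|\le\delta S_j .
\end{equation}
The numbers $\psi_j:=\|g_j\|-\delta(1-a_jS_j)$ satisfy
\begin{equation}\label{psi}
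\psi_{j+1}\le(1-\alpha_j)\psi_j+R_0(a_j-a_{j+1}),\qquad j<n,
\end{equation}
and
\begin{equation}\label{res}
\|r_n\|\le\delta+\psi_n+R_0a_n\le\delta+\Omega_n .
\end{equation}
\end{lemma}

\begin{proof}
We have $T_jy-y=-\alpha_jy+\gamma_j(f_\delta-f)$ and $T_jx_j-x_{j+1}=\gamma_j(f_\delta-f)$. As long as the iterates lie in the ball, \eqref{contr} gives
\begin{align*}
\|u_{j+1}-y\|&\le(1-\alpha_j)\|u_j-y\|+\alpha_j\|y\|+\gamma_j\delta,\\
\|u_{j+1}-x_{j+1}\|&\le(1-\alpha_j)\|u_j-x_j\|+\gamma_j\delta .
\end{align*}
The first inequality also holds for $x_j$, with $\delta=0$. Induction yields \eqref{bound}, together with $\|u_j\|\le R_0+\delta S_j$ and $\|x_j\|\le R_0$.

For $j<n$ put
\[
\tilde g_{j+1}:=g_{j+1}+(a_j-a_{j+1})u_{j+1}=\gamma_j^{-1}(T_ju_j-T_ju_{j+1}).
\]
Since $u_j-u_{j+1}=\gamma_jg_j$, inequality \eqref{contr} gives
\begin{equation}\label{gt}
\|\tilde g_{j+1}\|^2+\kappa\gamma_j^{-2}\|r_{j+1}-r_j\|^2\le(1-\alpha_j)^2\|g_j\|^2 .
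\end{equation}
Hence
\begin{equation}\label{grec}
\|g_{j+1}\|\le(1-\alpha_j)\|g_j\|+(a_j-a_{j+1})(R_0+\delta S_{j+1}).
\end{equation}
By \eqref{Sid},
\[
1-a_{j+1}S_{j+1}=(1-\alpha_j)(1-a_jS_j)+(a_j-a_{j+1})S_{j+1}.
\]
Subtracting $\delta$ times this identity from \eqref{grec} gives \eqref{psi}. The first inequality in \eqref{res} is $\|r_n\|\le\|g_n\|+a_n(R_0+\delta S_n)$. The second follows from \eqref{psi} and $\psi_0\le\|F(u_0)+a_0u_0-f\|$.
\end{proof}

\begin{remark}\label{exist}
Let $\tau(\delta)>\delta$, and let $N$ be the first index with $\Omega_N\le\tau(\delta)-\delta$. If \eqref{coco} holds with the constant $\sigma$ on $B(0,R_0+\delta S_N)$, then \eqref{res} shows that $n_\delta$ exists and $n_\delta\le N$. The number $N$ does not depend on $f_\delta$.
\end{remark}

The next fact is essentially Wittmann's theorem \cite{W}. We give the short proof because the steps vary.

\begin{lemma}\label{exact}
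One has $x_n\to y$.
\end{lemma}

\begin{proof}
By \eqref{res} with $\delta=0$, $F(x_n)\to f$. If $x_{n_i}\rightharpoonup z$, then
\[
\sigma\|F(x_{n_i})-F(z)\|^2\le\langle F(x_{n_i})-F(z),x_{n_i}-z\rangle\to0 .
\]
So $z\in\mathcal N$, and therefore $\langle y,y-z\rangle\le0$. As $(x_n)$ is bounded, it follows that $\limsup\langle y,y-x_n\rangle\le0$. From $x_{n+1}-y=T_nx_n-T_ny-\alpha_ny$ and \eqref{contr} we get
\[
\|x_{n+1}-y\|^2\le(1-\alpha_n)\|x_n-y\|^2+2\alpha_n\langle y,y-x_{n+1}\rangle .
\]
Since $\sum\alpha_n=\infty$, this implies $\|x_n-y\|\to0$.
\end{proof}

The following two lemmas identify $d_n$ as the worst-case residual. For the upper bound we compare $(u_j)$ with a second trajectory, started at $y$ at a suitable later time.

\begin{lemma}\label{upper}
If $q<1$ and $\delta S_n\le1$, then $\|r_n\|\le\delta+Kd_n\ln(e/d_n)$.
\end{lemma}

\begin{proof}
By \eqref{coco} and \eqref{bound}, $\|r_n\|\le\delta+R/\sigma$. This settles the case $a_n>1$, in which $d_n=1$. Let $a_n\le1$, so that $a_n\le d_n$. Let $m\le n$ be the least index with $a_m\le(n-m+1)^{-1/2}$, and put $s:=(n-m+1)^{-1/2}$. By minimality $a_{m-1}\ge s/\sqrt2$. For $m\le j<n$ we have $a_j\le s\le(n-j)^{-1/2}$. The terms $k=m$ and $k=j+1$ in \eqref{zeta} therefore give
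\begin{equation}\label{two}
sP_{m,n}\le\sqrt2\,d_n,\qquad P_{j+1,n}\le\min\{1,d_n/a_j\}\quad(m\le j<n).
\end{equation}

Define $v_m:=y$ and $v_{j+1}:=T_jv_j$. Let $\psi_j'$ be formed from $v_j$ as $\psi_j$ is formed from $u_j$. The proofs of the first bound in \eqref{bound} and of \eqref{psi} apply to $v_j$ and $\psi_j'$ for $j\ge m$. Moreover,
\[
\psi_m'\le a_m(\|y\|+\delta S_m)\le Rs .
\]
Apply \eqref{contr} to $u_j$ and $v_j$, divide by $P_{m,j+1}^2$, and sum. Since $\|u_m-v_m\|\le R$, we obtain
\[
\|u_j-v_j\|\le RP_{m,j}\quad(m\le j\le n),\qquad
\kappa\sum_{j=m}^{n}P_{m,j+1}^{-2}\|F(u_j)-F(v_j)\|^2\le R^2 .
\]
So there is $k\in[m,n]$ with $\|F(u_k)-F(v_k)\|\le R\kappa^{-1/2}sP_{m,k}$. Also $a_k\|u_k-v_k\|\le RsP_{m,k}$. Hence $\psi_k\le\psi_k'+KsP_{m,k}$.

Now use \eqref{psi} for $\psi'$ from $m$ to $k$, and for $\psi$ from $k$ to $n$. This gives
\[
\psi_n\le KsP_{m,n}+R_0\sum_{j=m}^{n-1}P_{j+1,n}(a_j-a_{j+1}).
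\]
By \eqref{two}, the first term is at most $Kd_n$, and the sum is at most
\[
\int_0^1\min\{1,d_n/a\}\,da=d_n\ln(e/d_n).
\]
It remains to apply \eqref{res}.
\end{proof}

If $F=A$ is linear and $u_0=0$, then $y-x_n=\phi_n(A)y$, where the polynomials $\phi_n$ are given by
\begin{equation}\label{phi}
\phi_0=1,\qquad\phi_{n+1}(\lambda)=(1-\alpha_n-\gamma_n\lambda)\phi_n(\lambda)+\alpha_n .
\end{equation}

\begin{lemma}\label{lower}
In $H=L^2((-\pi,\pi);\mathbb C)$ let $A$ be multiplication by $\lambda(\omega)$, and let $f=Ay$ and $u_0=0$, where
\[
\lambda(\omega)=\frac{1-e^{i\omega}}{2\sigma},\qquad y(\omega)=\frac{1}{|\omega|^{1/2}\ln(e\pi/|\omega|)} .
\]
Then $A$ is injective, it satisfies \eqref{coco} on all of $H$ with the constant $\sigma$, and
\[
\|Ax_n-f\|\ge K^{-1}d_n\ln^{-3/2}(e/d_n),\qquad n\ge0 .
\]
\end{lemma}

\begin{proof}
Clearly $y\in H$, $\lambda\ne0$ almost everywhere, and $\operatorname{Re}\lambda=\sigma|\lambda|^2$. Let $\xi_j,\eta_j$, $j\ge0$, be independent random variables with values in $\{0,1\}$ and
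\[
\mathbb P(\eta_j=1)=\alpha_j,\qquad \mathbb P(\xi_j=1)=\frac{\gamma_j}{2\sigma(1-\alpha_j)}\le1 .
\]
Define a random walk with resets by $X_0=0$ and $X_{j+1}=(1-\eta_j)(X_j+\xi_j)$. Its characteristic function obeys the recursion \eqref{phi}, so $\mathbb Ee^{i\omega X_n}=\phi_n(\lambda(\omega))$. Put $\mu_n:=\max_l\mathbb P(X_n=l)$.

\emph{We show that $\mu_n\ge K^{-1}d_n$.} Fix $k\le n$, and put $s:=\lceil\sqrt{n-k+1}\,\rceil$ and $Z:=\sum_{j=k}^{n-1}\xi_j$. Consider the three independent events
\[
X_k\le s,\qquad \eta_k=\dots=\eta_{n-1}=0,\qquad |Z-\mathbb EZ|\le s .
\]
The first is certain if $k\le s$. If $k>s$, it occurs whenever one of $\eta_{k-s},\dots,\eta_{k-1}$ equals $1$. In both cases its probability is at least $1-e^{-hsa_{k-1}}\ge K^{-1}\min\{1,sa_{k-1}\}$. The second event has probability $P_{k,n}$. The third has probability at least $3/4$, by Chebyshev's inequality. On their intersection $X_n=X_k+Z$ takes at most $3s+1$ values. Thus $\mu_n\ge K^{-1}P_{k,n}\min\{s^{-1},a_{k-1}\}$, and we maximize over $k$.

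\emph{We bound the residual from below.} Let $E:=\{\omega:\pi\mu_n/2\le|\omega|<\pi\}$. By Fourier inversion, $|\phi_n(\lambda(\omega))|\le1$ and the Cauchy--Schwarz inequality,
\[
\mu_n\le\frac1{2\pi}\int_{-\pi}^{\pi}|\phi_n(\lambda(\omega))|\,d\omega
\le\frac{\mu_n}2+\frac{\|Ax_n-f\|}{2\pi}\Big(\int_E\frac{d\omega}{|\lambda y|^2}\Big)^{1/2}.
\]
Since $|\lambda(\omega)|\ge|\omega|/(\pi\sigma)$, the last integral is at most $K\ln^3(2e/\mu_n)$. So $\|Ax_n-f\|\ge K^{-1}\mu_n\ln^{-3/2}(2e/\mu_n)$. The right-hand side increases with $\mu_n$, which proves the claim.
\end{proof}

We call $F$ \emph{angle-bounded} on $B(0,R)$ if there is $\theta>0$ such that
\begin{equation}\label{angle}
\langle F(u)-F(v),w-u\rangle\le\theta\langle F(v)-F(w),v-w\rangle,\qquad u,v,w\in B(0,R).
\end{equation}

\begin{remark}\label{classes}
If $F=\nabla\Phi$ with $\Phi$ convex, then \eqref{angle} holds with $\theta=1$. To see this, add the inequality $\langle F(u),w-u\rangle\le\Phi(w)-\Phi(u)$ to its two cyclic permutations.

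Let $A$ be a bounded linear operator whose complex numerical range lies in a sector $|\arg z|\le\varphi<\pi/2$. Then
\[
|\langle Ax,z\rangle|\le(1+\tan\varphi)\langle Ax,x\rangle^{1/2}\langle Az,z\rangle^{1/2};
\]
see \cite[Ch.~VI, \S1]{K}. Taking $x=u-v$ and $z=w-v$ gives \eqref{angle} with $\theta=(1+\tan\varphi)^2/4$. Sums of monotone angle-bounded operators are again angle-bounded.
\end{remark}

To use \eqref{angle} with variable steps we pass to continuous time. For $t_j\le t<t_{j+1}$ set
\[
\bar u(t):=u_j,\qquad r(t):=r_j,\qquad b(t):=a_ju_j,\qquad u(t):=u_j-(t-t_j)g_j .
\]
Thus $u(t)$ interpolates the iterates linearly, and $\dot u=-r-b$ almost everywhere. Write $\Delta_kz(t):=z(t+k)-z(t)$ for real $k>0$, and put
\[
D_k(t):=\langle\Delta_kr(t),\Delta_k\bar u(t)\rangle\ge0,\qquad M_m:=\|r_m\|+2Ra_m .
\]
Let $m\le n$ and $\delta S_n\le1$. By \eqref{grec}, $\|g_j\|+Ra_j$ is nonincreasing for $j\le n$. Hence
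\begin{equation}\label{M}
\|g_j\|\le M_m,\qquad\|r_j\|\le M_m,\qquad m\le j\le n .
\end{equation}
For $t_m\le t\le t_n-k$ it follows that
\begin{equation}\label{interp}
\|\Delta_ku\|\le kM_m,\qquad\|\Delta_k\bar u-\Delta_ku\|\le4\sigma M_m .
\end{equation}
Since $\frac{d}{dt}\Delta_ku=-\Delta_kr-\Delta_kb$, we also have, for almost all such $t$,
\begin{equation}\label{energy}
\frac12\frac d{dt}\|\Delta_ku\|^2+D_k\le\|\Delta_kb\|\,\|\Delta_ku\|+8\sigma M_m^2 .
\end{equation}

The next lemma bounds the residual by the mean velocity over long time intervals. Its proof uses \eqref{angle} to double the length of the intervals repeatedly.

\begin{lemma}\label{window}
Let $q<1$ and let \eqref{angle} hold. Suppose that $m<n$, $\delta S_n\le1$, $(n-m)a_m\le1$, $T:=t_n-t_m\ge16$ and $T^{1/4}\le\ell\le T$. Put
\[
\Lambda:=\ell^{-1}\max\{\|\Delta_\ell u(t)\|:\ t_m\le t\le t_n-\ell\}.
\]
Then, with a constant $K_1$ depending only on $h,q,\sigma,\theta$ and $R$,
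\begin{equation}\label{win}
\|r_n\|^2\le\Lambda^2+K_1M_ma_m+K_1M_m^2\big(\ell/T+T^{-1/4}\big).
\end{equation}
\end{lemma}

\begin{proof}
Write $M=M_m$, and shift time so that $[t_m,t_n]$ becomes $[0,T]$.

\emph{Step 1: total variations.} We have
\[
\operatorname{Var}b\le\sum_{j=m}^{n-1}\big[R(a_j-a_{j+1})+a_j\gamma_jM\big]\le KM .
\]
Next, $\|g_{j+1}\|^2-\|\tilde g_{j+1}\|^2\le2MR(a_j-a_{j+1})$. Summing \eqref{gt} therefore gives
\[
\frac{\kappa}{4\sigma^2}\sum_{j=m}^{n-1}\|r_{j+1}-r_j\|^2\le M^2+2MRa_m\le2M^2 .
\]
As $n-m\le T/h$, we get $\operatorname{Var}r\le KM\sqrt T$. We shall use that, for a step function $z$, the integral over $t\in[0,T-k]$ of its variation on $[t,t+k]$ is at most $k\operatorname{Var}z$. Integrating \eqref{energy} and using \eqref{interp}, we find
\begin{equation}\label{Dint}
\int_0^{T-k}D_k\,dt\le\tfrac12k^2M^2+k^2M\operatorname{Var}b+8\sigma M^2T\le KM^2(k^2+T).
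\end{equation}

\emph{Step 2: doubling.} For $1\le k\le T$ put
\[
p_k(t):=\langle r(t+k),\bar u(t)-\bar u(t+k)\rangle,\qquad I(k):=\frac1k\int_0^{T-k}p_k(t)\,dt .
\]
By \eqref{interp}, $|p_k|\le KM^2k$. Let $2k\le T$, and apply \eqref{angle} with $\bar u(t+k)$, $\bar u(t+2k)$, $\bar u(t)$ in the roles of $u,v,w$. This gives
\begin{align*}
p_k(t)+p_k(t+k)-p_{2k}(t)&=\langle r(t+k)-r(t+2k),\bar u(t)-\bar u(t+k)\rangle\\
&\le\theta D_{2k}(t).
\end{align*}
Integrate over $[0,T-2k]$ and divide by $2k$. Each of the two integrals of $p_k$ misses a subinterval of $[0,T-k]$ of length $k$. With \eqref{Dint} we obtain
\[
I(k)\le I(2k)+KM^2(k+T/k).
\]
Choose an integer $i\ge0$ with $k_0:=2^{-i}\ell\in(T^{1/4}/2,T^{1/4}]$. Then $1\le k_0\le T/2$. Summing over $k=k_0,2k_0,\dots,\ell/2$ gives
\begin{equation}\label{chain}
I(k_0)\le I(\ell)+KM^2(\ell+T^{3/4}).
\end{equation}

\emph{Step 3: the two ends of the chain.} Let $E:=\int_{k_0}^T\|r\|^2dt$. By \eqref{interp} and $\dot u=-r-b$,
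\[
\frac{p_{k_0}(t)}{k_0}\ge\|r(t+k_0)\|^2-M\operatorname{Var}_{[t,t+k_0]}r-MRa_m-\frac{4\sigma M^2}{k_0}.
\]
Integration and Step 1 give
\[
E\le I(k_0)+TMRa_m+KM^2T^{3/4}.
\]
At the other end, $p_\ell(t)/\ell\le\Lambda\|r(t+\ell)\|+4\sigma M^2/\ell$. Since $\ell\ge k_0$, Young's inequality gives
\[
I(\ell)\le\tfrac12E+\tfrac12(T-k_0)\Lambda^2+KM^2T^{3/4}.
\]
Combining these bounds with \eqref{chain}, we get
\[
E\le(T-k_0)\Lambda^2+2TMRa_m+KM^2(\ell+T^{3/4}).
\]
Finally, \eqref{M} with $j$ in place of $m$ gives $\|r_n\|\le\|r_j\|+2Ra_m$ for $m\le j\le n$. Hence $E\ge(T-k_0)(\|r_n\|^2-4MRa_m)$. Division by $T-k_0\ge T/2$ yields \eqref{win}.
\end{proof}

\begin{lemma}\label{smooth}
Let $q<1$ and let \eqref{angle} hold. If $n\ge1$ and $\delta S_n\le1$, then $\|r_n\|\le K/S_n$.
\end{lemma}

\begin{proof}
We have $\delta\le1/S_1\le1/h$, so $\|r_j\|\le\delta+R/\sigma\le K$ for $j\le n$. We may therefore assume that $J:=\lfloor S_n/(2+4\sigma)\rfloor\ge1$. By Lemma~\ref{seq}, $J\le n$ and
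\[
S_{n-J}\ge S_n-2\sigma J\ge S_n/2\ge J .
\]
Thus $a_j\le1/J$ for $j\ge n-J$.

For $1\le2^i\le J$ put $m_i:=n-J+2^i$ and $\rho_i:=M_{m_i}$. Fix $\eta\in(0,1)$ and then $i_0$ so that, for all $T\ge h2^{i_0}$,
\[
T\ge16,\qquad\eta T\ge T^{1/4},\qquad K_1(\eta+T^{-1/4})\le1/32 .
\]
Let $i\ge i_0$ and $2^{i+1}\le J$. Apply Lemma~\ref{window} to the indices $m_i<m_{i+1}$, with $\ell=\eta T$. Here $\Lambda\le2R/\ell\le K2^{-i}$ and $a_{m_i}\le2^{-i}$, so
\[
\|r_{m_{i+1}}\|^2\le K4^{-i}+K_1\rho_i2^{-i}+\rho_i^2/32\le K4^{-i}+\rho_i^2/16 .
\]
Hence $2^{i+1}\rho_{i+1}\le\frac12\,2^i\rho_i+K$. Since $\rho_i\le K$ for $i\le i_0$, we conclude that $2^i\rho_i\le K$ whenever $2^i\le J$. For the largest such $i$, \eqref{M} gives $\|r_n\|\le\rho_i\le K/J\le K/S_n$.
\end{proof}

For $\varepsilon\in(0,1)$ let $N_\varepsilon=N_\varepsilon(\delta)$ be the largest $n$ with $\delta S_n\le\varepsilon$. By Lemma~\ref{seq},
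\begin{equation}\label{Neps}
\varepsilon/\delta-2\sigma\le S_{N_\varepsilon}\le\varepsilon/\delta .
\end{equation}
When $na_n\to0$, the constant in Lemma~\ref{smooth} can be sharpened at this index.

\begin{lemma}\label{one}
Let $q<1$, let \eqref{angle} hold, and let $na_n\to0$. For each $\varepsilon\in(0,1)$ one has $\|r_{N_\varepsilon}\|\le(1+o(1))\delta$ as $\delta\to0$, uniformly in $f_\delta$.
\end{lemma}

\begin{proof}
Write $N=N_\varepsilon$ and fix $\eta\in(0,1/2)$. Put
\[
l:=\lfloor\eta^2N\rfloor,\qquad m:=\lfloor N/2\rfloor,\qquad T:=t_N-t_m,\qquad\ell:=\eta T .
\]
By Lemma~\ref{seq}(ii) and \eqref{Neps}, the numbers $N$, $l$, $m$, $T$, $\ell$, $S_l$ and $S_m$ all have exact order $1/\delta$. In particular $a_m\le a_l=o(\delta)$. Lemma~\ref{smooth} gives $M_l=O(\delta)$ and, for small $\delta$, $M_m\le K_2\delta$ with $K_2$ independent of $\eta$. All estimates in this proof are uniform in $f_\delta$.

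Integrate \eqref{energy}, with $l$ in place of $m$ and $k=\ell$, and drop $D_\ell\ge0$. For $t_l\le t\le t_N-\ell$ we get
\[
\|\Delta_\ell u(t)\|^2\le\|\Delta_\ell u(t_l)\|^2+2t_N(4R^2a_l+8\sigma M_l^2)=\|\Delta_\ell u(t_l)\|^2+o(1).
\]
By \eqref{bound} and $S_j\le t_j$,
\[
\|u(t)-y\|\le\delta t+\sup_{j\ge l}\|x_j-y\|,\qquad t_l\le t\le t_N .
\]
Lemma~\ref{exact} now gives $\|\Delta_\ell u(t_l)\|\le\delta\ell+2\delta t_l+o(1)$. Since $t_l/\ell\le4\sigma\eta/h$, the number $\Lambda$ of Lemma~\ref{window} for the indices $m<N$ satisfies
\[
\Lambda\le\big(1+8\sigma\eta/h+o(1)\big)\delta .
\]
The hypotheses of that lemma hold for small $\delta$, so
\[
\|r_N\|^2/\delta^2\le(1+8\sigma\eta/h)^2+K_1K_2^2\eta+o(1).
\]
As $\eta$ is arbitrarily small, the claim follows.
\end{proof}

The last lemma turns a slowly decreasing residual into a large error.

\begin{lemma}\label{div}
Let $F=A$ be linear, let it satisfy \eqref{coco} on $H$ with the constant $\sigma$, and let $\inf_{\|\chi\|=1}\|A\chi\|=0$. Suppose that $\tau(\delta)>\delta$ and $\|Ax_n-f\|\ge3\tau(\delta)$ for all $n\le m$. Then there is $f_\delta$ with $\|f_\delta-f\|=\delta$ such that
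\[
m<n_\delta<\infty,\qquad\|u_{n_\delta}-x_{n_\delta}\|\ge\delta S_m/2 .
\]
\end{lemma}

\begin{proof}
By Remark~\ref{exist} there is $N\ge m$ with $n_\delta\le N$ for all data. For $f_\delta=f+\delta\chi$ we have $u_n-x_n=\delta Q_n(A)\chi$, where $Q_n$ is a polynomial with $Q_n(0)=S_n$. Choose a unit vector $\chi$ with $\|A\chi\|$ so small that $\|Q_n(A)\chi\|\ge S_n/2$ and $\|AQ_n(A)\chi\|\le1$ for all $n\le N$. Then $\|r_n\|\ge3\tau(\delta)-2\delta>\tau(\delta)$ for $n\le m$. Thus $n_\delta>m$ and $S_{n_\delta}\ge S_m$.
\end{proof}

\section{Main results}

\subsection{The critical exponent}

The conclusions of our convergence theorems are collected in one definition.

\begin{definition}\label{def}
The method \eqref{scheme}--\eqref{rule} is \emph{convergent} for a given equation if the following hold.
\begin{enumerate}
\item[(a)] For all small $\delta$ and all data the index $n_\delta$ exists and $u_0,\dots,u_{n_\delta}\in B(0,R)$. Moreover $\delta S_{n_\delta}\to0$ as $\delta\to0$, uniformly in $f_\delta$.
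\item[(b)] If $\delta_i\to0$, then for any data $f_{\delta_i}$ the sequence $(u_{n_{\delta_i}})$ has a subsequence converging in norm to a solution. If $n_{\delta_i}\to\infty$, then $u_{n_{\delta_i}}\to y$.
\item[(c)] If no $x_n$ belongs to $\mathcal N\setminus\{y\}$, then $\|u_{n_\delta}-y\|\to0$ as $\delta\to0$, uniformly in $f_\delta$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{crit}
Let $\tau(\delta)\to0$. Suppose that for each $\varepsilon\in(0,1)$ one has $\|r_{N_\varepsilon}\|\le\tau(\delta)$ for all sufficiently small $\delta$ and all $f_\delta$. Then the method is convergent.
\end{lemma}

\begin{proof}
For small $\delta$ we have $n_\delta\le N_\varepsilon$, and so $\delta S_{n_\delta}\le\varepsilon$. With \eqref{bound} this proves (a) and shows that $\|u_{n_\delta}-x_{n_\delta}\|\to0$. If $n_{\delta_i}\to\infty$, Lemma~\ref{exact} gives $u_{n_{\delta_i}}\to y$. Otherwise $n_{\delta_i}$ equals a fixed $n$ along a subsequence. There $u_{n_{\delta_i}}\to x_n$, and $F(x_n)=f$ by \eqref{rule} and the continuity of $F$. This proves (b). Under the hypothesis of (c) the limit is $y$ in both cases, and (c) follows because the sequences $\delta_i$ and $f_{\delta_i}$ were arbitrary.
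\end{proof}

\begin{remark}\label{delay}
The proviso in (c) cannot simply be omitted. Take $H=\mathbb R$, $F(u)=\min\{u-1,0\}$, $f=0$, $u_0=0$, $\gamma_0=3/2$ and $a_0$ small. For small $\delta$, a rule with $\delta\le\tau(\delta)\to0$ stops near $x_1=3/2$, while $y=1$. The proviso does disappear if the minimum in \eqref{rule} is taken over $n\ge\ln(1/\delta)$. Indeed, $N_\varepsilon\ge\varepsilon/(2\sigma\delta)-1$ by \eqref{Neps}, so the same proof applies, and now $n_\delta\to\infty$. This holds for each convergence result below.
\end{remark}

\begin{theorem}\label{thm1}
Let \eqref{A1} and \eqref{A2} hold with $q<1$, and let $\zeta_*$ be given by \eqref{zeta}. Let $\tau(\delta)=C\delta^\zeta$, where $0<\zeta\le1$ and $C>0$, with $C>1$ if $\zeta=1$.
\begin{enumerate}
\item[(i)] If $\zeta<\zeta_*$, the method is convergent for every solvable equation with a locally $\sigma$-inverse monotone operator.
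\item[(ii)] If $\zeta>\zeta_*$, then for the linear equation of Lemma~\ref{lower} there are $\delta_i\to0$ and data $f_{\delta_i}$ such that $\|u_{n_{\delta_i}}\|\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose $\beta\in(\zeta,\zeta_*)$. By \eqref{zeta}, $d_n\ln(e/d_n)\le S_n^{-\beta}$ for large $n$. For fixed $\varepsilon$, Lemma~\ref{upper} and \eqref{Neps} give $\|r_{N_\varepsilon}\|\le\delta+O(\delta^\beta)$. Since $\zeta<\beta<1$, this is at most $C\delta^\zeta$ for small $\delta$. Apply Lemma~\ref{crit}.

(ii) Choose $\zeta_*<\beta'<\beta<\zeta$. There are $m_i\to\infty$ with $d_{m_i}\ge S_{m_i}^{-\beta'}$. The sequence $(d_n)$ is nonincreasing and the function $d\ln^{-3/2}(e/d)$ is increasing on $(0,1]$. So, for large $i$, Lemma~\ref{lower} gives
\[
\|Ax_n-f\|\ge S_{m_i}^{-\beta},\qquad n\le m_i .
\]
Define $\delta_i$ by $3C\delta_i^\zeta=S_{m_i}^{-\beta}$. Then $\delta_i\to0$ and $\delta_iS_{m_i}\to\infty$. Since $\lambda(\omega)\to0$ as $\omega\to0$, Lemma~\ref{div} applies. It gives the conclusion because $(x_n)$ is bounded.
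\end{proof}

\subsection{Thresholds close to the noise level}

Let
\[
\nu_n:=\frac1{\gamma_n}\Big(\frac1{a_{n+1}}-\frac1{a_n}\Big).
\]
This is a discrete counterpart of the quotient in \eqref{hoang}.

\begin{theorem}\label{thm2}
Let $F$ be locally $\sigma$-inverse monotone, let \eqref{eq} be solvable, and let \eqref{A1} and \eqref{A2} hold. Assume one of the following:
\begin{enumerate}
\item[(i)] $\limsup\nu_n<1$;
\item[(ii)] $q<1$ and $F$ is angle-bounded on $B(0,R)$.
\end{enumerate}
Then the method is convergent for every threshold with $\tau(\delta)\to0$ and $\tau(\delta)/\delta\to\infty$.
\end{theorem}

\begin{remark}
Condition \eqref{hoang} implies \eqref{A1} and $\nu_n\to0$, and case (i) allows $q=1$. So Theorem~\ref{thm2} contains the convergence theorem of \cite{H} for fixed $u_0$, $(a_n)$ and $(\gamma_n)$. It also covers thresholds such as $\delta\ln\ln(1/\delta)$.
\end{remark}

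\begin{proof}[Proof of Theorem~\ref{thm2}]
In case (i), let $\nu_n\le\nu<1$ for large $n$, and put $z_n:=(\Omega_n-R_0a_n)/a_n$. Since $a_n/a_{n+1}=1+\nu_n\alpha_n$, the definition of $\Omega_n$ gives, for these $n$,
\[
z_{n+1}=(1-\alpha_n)(1+\nu_n\alpha_n)z_n+R_0\nu_n\alpha_n\le\big(1-(1-\nu)\alpha_n\big)z_n+R_0\alpha_n .
\]
So $(z_n)$ is bounded, and $\Omega_n\le Ka_n\le K/S_n$. By \eqref{res} in case (i), and by Lemma~\ref{smooth} in case (ii), we have for fixed $\varepsilon$
\[
\|r_{N_\varepsilon}\|\le\delta+K/S_{N_\varepsilon}=O(\delta).
\]
Apply Lemma~\ref{crit}.
\end{proof}

\begin{theorem}\label{thm3}
Let $F$ be locally $\sigma$-inverse monotone and angle-bounded on $B(0,R)$, and let \eqref{eq} be solvable. Let \eqref{A1} and \eqref{A2} hold with $q<1$, and assume that $na_n\to0$. Then the method with $\tau(\delta)=C\delta$ is convergent for every $C>1$, and $n_\delta=o(1/\delta)$.
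\end{theorem}

\begin{proof}
Convergence follows from Lemmas~\ref{one} and \ref{crit}. In particular $\delta S_{n_\delta}\to0$. Lemma~\ref{seq}(ii) gives $n\le KS_n$ for all $n$, so $\delta n_\delta\to0$.
\end{proof}

Neither $na_n\to0$ nor angle-boundedness can be dropped from this theorem.

\begin{theorem}\label{thm4}
Let \eqref{A1} and \eqref{A2} hold, and let $u_0=0$ and $\tau(\delta)=C\delta$ with $C>1$. Let $F=A$ be an injective linear operator satisfying \eqref{coco} on $H$ with the constant $\sigma$.
\begin{enumerate}
\item[(i)] Suppose that $na_n\not\to0$, that $A$ is selfadjoint with $\|A\|\le1/(2\sigma)$, and that $A^{-1}$ is unbounded. Then for every $y\ne0$ and $f=Ay$ there are $\delta_i\to0$ and data such that $\liminf\|u_{n_{\delta_i}}-y\|>0$.
\item[(ii)] Suppose that $na_n\to0$, and that $A$ is a normal operator in a complex Hilbert space which is not angle-bounded. Then there are $f=Ay$, $\delta_i\to0$ and data such that $\|u_{n_{\delta_i}}\|\to\infty$.
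\end{enumerate}
In particular, for all sequences satisfying \eqref{A1} and \eqref{A2}, Morozov's rule fails for some uniquely solvable linear equation of the class \eqref{coco}.
\end{theorem}

\begin{proof}
(i) For $0\le\lambda\le1/(2\sigma)$ the factor $1-\alpha_n-\gamma_n\lambda$ in \eqref{phi} is nonnegative. Hence $\phi_n(\lambda)\ge ha_n$ for all $n$, and
\begin{equation}\label{sa}
\|Ax_n-f\|=\|\phi_n(A)f\|\ge ha_n\|f\| .
\end{equation}
By Lemma~\ref{seq}(ii) there are $m_i\to\infty$ with $\inf_ia_{m_i}S_{m_i}>0$. Take $\delta_i:=ha_{m_i}\|f\|/(3C)$. Then $\inf_i\delta_iS_{m_i}>0$, and Lemmas~\ref{div} and \ref{exact} give the claim.

(ii) The spectrum of $A$ lies in the disc $\operatorname{Re}\lambda\ge\sigma|\lambda|^2$. By Remark~\ref{classes} it lies in no sector of half-angle less than $\pi/2$. So it contains points $\lambda_i\ne0$ with $\operatorname{Re}\lambda_i/|\lambda_i|\to0$. Necessarily $\lambda_i\to0$, and thus $\inf_{\|\chi\|=1}\|A\chi\|=0$.

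On the disc we have $|1-\alpha_n-\gamma_n\lambda|\le1-\alpha_n$, so $|\phi_n|\le1$. Rewrite \eqref{phi} in the two forms
\begin{align*}
1-\phi_{n+1}&=(1-\alpha_n-\gamma_n\lambda)(1-\phi_n)+\gamma_n\lambda,\\
\phi_{n+1}&=(1-\gamma_n\lambda)\phi_n+\alpha_n(1-\phi_n).
\end{align*}
The first gives $|1-\phi_n|\le|\lambda|t_n$. The second then gives
\[
|\phi_n(\lambda)|\ge1-t_n\operatorname{Re}\lambda-|\lambda|\sum_{j<n}\alpha_jt_j .
\]
The sum is $o(n)$ because $na_n\to0$. Passing to a subsequence, we may therefore assume that $|\lambda_{i+1}|<|\lambda_i|/4$ and
\[
|\phi_n(\lambda_i)|>1/2\qquad\text{for } n\le m_i:=\lceil4^i/|\lambda_i|\rceil .
\]
Choose disjoint neighborhoods of the points $\lambda_i$ on which $|\lambda\phi_n(\lambda)|>|\lambda_i|/2$ for all $n\le m_i$. Choose unit vectors $e_i$ in the corresponding spectral subspaces, and put $y:=\sum_i2^{-i}e_i$. By orthogonality,
\[
\|Ax_n-f\|\ge2^{-i-1}|\lambda_i|,\qquad n\le m_i .
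\]
Take $\delta_i:=2^{-i-1}|\lambda_i|/(3C)$. Since $S_n\ge n/K$, we have $\delta_iS_{m_i}\to\infty$, and Lemma~\ref{div} gives the claim.

For the last assertion, use (i) if $na_n\not\to0$. If $na_n\to0$, note that the proof of (ii) used only that the spectrum lies in no sector of half-angle less than $\pi/2$. This holds for the operator of Lemma~\ref{lower}.
\end{proof}

\begin{remark}
Among nonincreasing sequences, the conditions \eqref{A1} cannot be relaxed. If $a_n\not\to0$, then \eqref{sa} shows that a rule with a small threshold never stops for $f_\delta=f$. If $\sum a_n<\infty$, take $A=\operatorname{diag}(1/(2\sigma),0)$ in $\mathbb R^2$, $y=(1,0)$, $u_0=(0,1)$ and $f_\delta=f$. No iterate is a solution, and the second coordinate stays above $\prod_n(1-\alpha_n)>0$.
\end{remark}

\subsection{An algorithm for equations with angle-bounded operators}

Theorem~\ref{thm3} and Remark~\ref{delay} justify the following procedure, for which $u_{n_\delta}\to y$ from any starting point.
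\begin{enumerate}
\item Choose $u_0$ and $C>1$. Find a constant $\sigma$ for which \eqref{coco} holds on a ball of radius at least $\|u_0\|+2\|y\|+1$.
\item Put $a_n=\big[\sigma(n+3)\ln(n+3)\big]^{-1}$ and $\gamma_n=\sigma$. Then \eqref{A2} holds with $q=5/6$.
\item Iterate \eqref{scheme}, and stop at the first $n\ge\ln(1/\delta)$ with $\|F(u_n)-f_\delta\|\le C\delta$.
\end{enumerate}

\section{Examples}

\begin{example}
If $t_na_n\to c\in[0,\infty)$, then
\[
\zeta_*=\min\Big\{1,\frac{1+c}2\Big\}.
\]
Indeed, $-\ln(1-\alpha_j)=(c+o(1))\ln(t_{j+1}/t_j)$, so $P_{0,n}=n^{-c+o(1)}$. Hence, uniformly in $0\le k\le n$,
\[
P_{k,n}=\Big(\frac{k+1}n\Big)^cn^{o(1)},\qquad\text{and so}\qquad S_n=n^{1+o(1)} .
\]
The terms with $k\le\sqrt n$ in \eqref{zeta} are at most $n^{-(1+c)/2+o(1)}$. Since $a_{k-1}\le K/k$, those with $k>\sqrt n$ are at most $k^{c-1}n^{-c+o(1)}$. Therefore $d_n\le n^{-\min\{1,(1+c)/2\}+o(1)}$. The reverse inequality follows by taking $k=\lceil\sqrt n\,\rceil$ and $k=n$ if $c>0$, and $k=0$ if $c=0$.

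For $a_n$ of order $1/(n\ln n)$ and $q<1$, the critical exponent on the class \eqref{coco} is thus $1/2$, while $\zeta=1$ is admissible for angle-bounded operators.
\end{example}

\begin{example}
The size of $a_n$ alone does not determine $\zeta_*$. Suppose that $a_k\le a_{k-1}^2$ for infinitely many $k$. For such a large $k$ put $n=k+\lfloor a_{k-1}^{-2}\rfloor$. Then $\sum_{j=k}^{n-1}\alpha_j\le2\sigma$, so $P_{k,n}\ge e^{-4\sigma}$. Consequently
\[
S_n\ge he^{-4\sigma}(n-k),\qquad d_n\ge e^{-4\sigma}(n-k+1)^{-1/2},
\]
and $\zeta_*=1/2$. With long constant stretches between the drops, such a sequence can tend to zero as slowly as one wishes.
\end{example}

\begin{example}
The operator used in the numerical experiments of \cite{H} is
\[
F(u)(x)=\int_0^1e^{-|x-s|}u(s)\,ds+\arctan^3u(x),\qquad H=L^2(0,1).
\]
It is the Lipschitz continuous gradient of a convex functional. Hence it satisfies \eqref{coco} globally \cite{BH}, and \eqref{angle} with $\theta=1$. It is also injective, so the proviso in Definition~\ref{def}(c) is void. By Theorem~\ref{thm3}, if $q<1$ and $na_n\to0$, the unmodified rule \eqref{rule} with $\tau(\delta)=C\delta$ gives $u_{n_\delta}\to y$ for every $C>1$, every $u_0$ and every $f$ in the range of $F$.
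\end{example}

\end{document}
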